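\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\conv}{\mathop{\rm conv}}

\title{A square-root lower bound for randomized parallel SQP-type methods\\
for semi-infinite semi-definite programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of quadratic subproblems are needed to solve a semi-infinite program with a semi-definite constraint of order $m$. The model problem is to maximize the smallest eigenvalue over a compact convex subset of the Frobenius unit ball. An algorithm accesses this set only by minimizing strictly convex quadratic functions over it. It may be randomized, may use arbitrary Hessians, receives exact solutions, and may solve $N\ge m$ subproblems in parallel in each round. We prove that accuracy $\eps\le 1/m$ requires
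$\Omega(\min\{\sqrt m\log(1/\eps),\,m/\log^2N\})$
rounds. Consequently, when $\log(1/\eps)\log^2N\le\sqrt m$, the bound $O(\sqrt m\log(1/\eps))$ of deterministic path following, with one subproblem per round, is optimal up to an absolute constant. The same holds for the associated log-determinant program, with its barrier parameter $\mu\le 1/(4m^2)$ in place of $\eps$.
\end{abstract}

\section{Introduction}
This paper is concerned with the following semi-infinite semi-definite program (SISDP) in the variables $(X,t)\in S^m\times\R$:
\begin{equation}\label{sisdp}
\begin{array}{ll}
{\rm Minimize} & t\\[0.3em]
{\rm subject~to} & G(\tau)\bullet X\le b(\tau)\ \mbox{ for all }\tau\in T,\\
& X+tI\in S^m_+ .
\end{array}
\end{equation}
Here $T$ is a compact metric space, and $G:T\to S^m$ and $b:T\to\R$ are continuous. We write $S^m$ for the space of real symmetric matrices of order $m$, and $S^m_+$ ($S^m_{++}$) for its positive semi-definite (definite) cone. We assume that
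\[
C:=\{X\in S^m\mid G(\tau)\bullet X\le b(\tau)\ (\tau\in T)\}
\]
belongs to the class $\cC_m$ of nonempty compact convex subsets of the Frobenius unit ball. The optimal value of \eqref{sisdp} is $-\lambda^\ast(C)$, where $\lambda^\ast(C):=\max_{X\in C}\lambda_{\min}(X)$. Treating the matrix constraint by a barrier with parameter $\mu>0$ gives the log-determinant semi-infinite program (SIPLOG)
\begin{equation}\label{siplog}
\min\ t-\mu\log\det(X+tI)\quad\mbox{s.t. }\ X\in C,\ X+tI\in S^m_{++}.
\end{equation}

Okuno and Fukushima \cite{OF20} designed an interior point sequential quadratic programming (SQP) method for a class of programs containing \eqref{siplog}. Their method replaces the barrier by a quadratic model and keeps the semi-infinite constraints, so each step is a semi-infinite quadratic program (SIQP). They intended it as a step toward efficient path-following methods for the SISDP, which they pursued in \cite{OF23}. The proximal path-following theory of Tran-Dinh, Kyrillidis and Cevher \cite{TKC} shows that, from a well-centered point, $O(\sqrt m\log(1/\eps))$ such subproblems reduce the gap by the factor $\eps$. This is the classical interior point bound \cite{NN}. One may ask whether it can be lowered by better Hessians, by randomization, or by solving many SIQPs at once.

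The classical lower bounds for interior point methods restrict the trajectory of the method. Todd and Ye \cite{TY} obtained a cube-root bound for a family of long-step methods. Deza, Nematollahi and Terlaky \cite{DNT} obtained a square-root bound, up to logarithms, for methods that follow the logarithmic central path. Allamigeon, Gaubert and Vandame \cite{AGV} showed that no self-concordant barrier makes path following strongly polynomial. Bounds of this kind leave room for other uses of the same subproblems. For example, the randomized reweighting method of Lee and Sidford \cite{LS} replaces the number of inequalities in the bound for linear programming by the rank.

Oracle lower bounds place no restriction on the trajectory. For randomized algorithms they are known for parallel local oracles \cite{Nem,BJLLS}, Euclidean proximal oracles \cite{WS}, matrix-vector products \cite{DEM}, and linear minimization over a hidden set \cite{Pok}. They do not cover SIQPs, which are global minimizations in a metric chosen by the algorithm.

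We prove a lower bound for every algorithm that accesses $C$ only through strictly convex SIQPs. The algorithm may be randomized, use arbitrarily ill-conditioned Hessians, and solve $N\ge m$ SIQPs exactly in each round. To estimate $\lambda^\ast(C)$ within $\eps\le1/m$, it needs
\[
\Omega\left(\min\left\{\sqrt m\,\log\frac1\eps,\ \frac{m}{\log^2N}\right\}\right)
\]
rounds (Theorem~\ref{thm:lower}). When $\log(1/\eps)\log^2N\le\sqrt m$, this matches path following with no logarithmic loss (Theorem~\ref{thm:tight}). For instance, at accuracy $1/m$ and for large $m$, even $\exp(m^{1/5})$ SIQPs per round save at most a constant factor over one. Inequality constraints are essential here, since a single round of projections determines an affine set completely.

The hard set is the convex hull of a chain of pieces built from a random frame, and each round uncovers at most one piece. Hiding a chain by a random rotation is the scheme of \cite{Nem,WS}. We also thicken the pieces so that earlier ones screen later ones, in the spirit of the wall function of \cite{BJLLS}. The new step is to make this work in every metric. To pass a piece, an algorithm must treat two hidden rank-one directions differently. The semi-definite cone does so, whereas a quadratic function acts on the two directions almost as a scalar.

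Section~\ref{sec:2} defines the subproblems and the algorithms. Section~\ref{sec:3} proves the lower bound. Section~\ref{sec:4} gives a matching method and treats the SIPLOG, and Section~\ref{sec:5} lists what remains open.

\subsection*{Notations}
We put $X\bullet Y:=\Tr(XY)$, $\|X\|:=\sqrt{X\bullet X}$ and $(x)_+:=\max(x,0)$. The identity matrix is $I$, and the identity operator on a space of matrices is $\cI$. Positive definite operators are self-adjoint with respect to $\bullet$. Logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

\section{Quadratic subproblems and their KKT conditions}\label{sec:2}
A \emph{query} is a pair $(\cH,R)$ consisting of a positive definite operator $\cH$ on $S^m$ and a matrix $R\in S^m$. Its \emph{answer on $C$} is the unique solution $\hat X$ of the SIQP
\begin{equation}\label{siqp}
\min\ \tfrac12X\bullet\cH X-R\bullet X\quad\mbox{s.t. }\ X\in C.
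\end{equation}
With $Z:=R-\cH\hat X$, the answer is characterized by
\begin{equation}\label{kkt}
\hat X\in C,\qquad Z\bullet X\le Z\bullet\hat X\quad(X\in C).
\end{equation}
A strictly convex SIQP in $(X,t)\in C\times\R$ reduces to \eqref{siqp} by eliminating $t$.

Every $C\in\cC_m$ has a semi-infinite description in which $T$ is the unit sphere of $S^m$, $G(\tau)=\tau$, and $b$ is the support function of $C$. For this description, the measure with mass $\|Z\|$ at $Z/\|Z\|$ (the zero measure if $Z=O$) is a Lagrange multiplier of \eqref{siqp}. Moreover, the answer to $(\cI,X)$ gives the largest violation at $X\notin C$ and an index attaining it. Thus the model also supplies the multipliers, penalty values and violated constraints used in \cite{OF20}.

An \emph{algorithm of depth $K$ and width $N$} draws a random seed and then runs for $K$ rounds. In each round it submits at most $N$ queries, which are measurable functions of the seed and of the answers from earlier rounds. Its output is a measurable function of the seed and of all answers. No limit is placed on its other computations. We say that it has \emph{accuracy $\eps$} if, for every $C\in\cC_m$, it outputs a number within $\eps$ of $\lambda^\ast(C)$ with probability at least $2/3$. Finding an $\eps$-optimal point of \eqref{sisdp} is at least as hard.

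\section{Lower bound on the number of rounds}\label{sec:3}
Until Theorem~\ref{thm:lower}, we work under the following assumption. Here $c_0\in(0,1/6]$ is a sufficiently small absolute constant, fixed in the proof of Lemma~\ref{lem:unif}.
\begin{description}
\item[Assumption~A:] $N\ge m\ge10^6$ and $1\le K\le K_0:=c_0m/\log^2N$.
\end{description}
We use the parameters
\[
\kappa:=\frac{10}{\sqrt m}\le\frac1{100},\qquad \eta:=10^{-4}\kappa,\qquad \Lambda:=13\log N .
\]
Since $K_0\ge1$, they satisfy
\begin{equation}\label{small}
\frac1m\le\frac{\Lambda}{m}\le\frac{\Lambda\sqrt{K_0}}{m}=13000\sqrt{c_0}\;\eta .
\end{equation}
In particular, we may assume that $20\Lambda/m\le\eta$.

\subsection{A random orthonormal system}
Let $w_1,\dots,w_{2K}$ be the first columns of a Haar distributed orthogonal matrix of order $m$. Put
\[
\Pi_l:=I-\sum_{i\le l}w_iw_i^\top,\qquad n_l:=m-l\ge\frac m2,\qquad
\sigma_l:=\sqrt{n_l/n_{l-1}}\in[0.99,1],
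\]
and define the Helmert-type contrasts
\begin{equation}\label{El}
E_l:=\sigma_l\Bigl(w_lw_l^\top-\frac{\Pi_l}{n_l}\Bigr)
=\frac1{\sigma_l}\Bigl(w_lw_l^\top-\frac{\Pi_{l-1}}{n_{l-1}}\Bigr)\qquad(1\le l\le2K).
\end{equation}
Each $E_l$ has norm one and trace zero, is supported on the range of $\Pi_{l-1}$, and acts as a scalar on the range of $\Pi_l$. Hence $I/\sqrt m,E_1,\dots,E_{2K}$ are orthonormal. By counting dimensions, they span the same space as $w_1w_1^\top,\dots,w_{2K}w_{2K}^\top,\Pi_{2K}$. For $1\le j\le K$, we write
\[
A_j:=E_{2j-1},\qquad B_j:=E_{2j},\qquad L_j:=\{I,E_1,\dots,E_{2j-2}\}^\perp .
\]
Thus $L_1\supseteq L_2\supseteq\cdots$, and $A_i,B_i\in L_j$ for $i\ge j$.

We use three standard inequalities. Let $g$ be a standard Gaussian vector in $\R^n$.
\begin{itemize}
\item[(a)] If $Q\in S^n$ has trace zero, then $|g^\top Qg|\le2\|Q\|(\sqrt\Lambda+\Lambda)$ with probability at least $1-2e^{-\Lambda}$ \cite[Example~2.12]{BLM}.
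\item[(b)] We have $g^\top g\ge n-2\sqrt{n\Lambda}$ with probability at least $1-e^{-\Lambda}$ \cite[Lemma~1]{LM}.
\item[(c)] If $\psi\ge0$ is $2$-Lipschitz on the unit sphere of $\R^n$ and $w$ is uniform on it, then $|\psi(w)-(\mathbb E\psi^2)^{1/2}|=O(\sqrt{\Lambda/n})$ with probability at least $1-2e^{-\Lambda}$.
\end{itemize}
Inequality (c) is \cite[Theorem~5.1.4]{Ver} with the mean replaced by the root mean square. The two differ by $O(n^{-1/2})$, because that theorem bounds the variance by $O(1/n)$.

\begin{Lem}\label{lem:one}
Condition on $w_1,\dots,w_{l-1}$ and fix $Q\in S^m$. Then $|E_l\bullet Q|\le20\Lambda\|Q\|/m$ with probability at least $1-3e^{-\Lambda}$.
\end{Lem}
\begin{proof}
Let $Q_0$ be the traceless part of the compression of $Q$ to the range of $\Pi_{l-1}$. Write $w_l=g/\sqrt{g^\top g}$ with $g$ standard Gaussian in that range. Then $E_l\bullet Q=g^\top Q_0g/(\sigma_l\,g^\top g)$. By (a), $|g^\top Q_0g|\le4\Lambda\|Q\|$. By (b) and $\Lambda\le m/32$, we have $g^\top g\ge n_{l-1}/2\ge m/4$.
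\end{proof}

The next lemma says that a resolvent acts on $A_J$ and $B_J$ almost as a scalar. It has to be uniform in the resolvent parameter, because the value that occurs later depends on $A_J$ and $B_J$.

\begin{Lem}\label{lem:unif}
Let $1\le J\le K$ and condition on $w_1,\dots,w_{2J-2}$. Fix a positive definite operator $\cH_0$ on $L_J$ and a subspace $W\subseteq L_J$ with $\dim W\le3K_0$. For $\rho>0$, put
\[
\cM_\rho:=\rho\cH_0(\cI+\rho\cH_0)^{-1},\qquad W_\rho:=(\cI+\rho\cH_0)^{-1}W .
\]
With probability at least $1-20m^9e^{-\Lambda}$, the following holds. For every $\rho>0$ there is $\theta\in[0,1]$ such that, for $E,E'\in\{A_J,B_J\}$,
\begin{align}
|E\bullet\cM_\rho E'-\theta\,E\bullet E'|&\le\frac{\theta(1-\theta)}{20}+\eta,\label{iso}\\
|E\bullet Q|&\le\eta\|Q\|\qquad(Q\in W_\rho).\label{perp}
\end{align}
\end{Lem}
\begin{proof}
We first fix $\rho$ and prove both estimates with $\eta/2$ in place of $\eta$. Let $n:=n_{2J-2}$. For a unit vector $w$ in the range of $\Pi_{2J-2}$, put $Q_w:=ww^\top-\Pi_{2J-2}/n\in L_J$. The eigenvalues of $\cM_\rho$ lie in $[0,1]$, so
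\[
\psi(w):=\|\cM_\rho^{1/2}Q_w\|,\qquad \tilde\psi(w):=\|(\cI-\cM_\rho)^{1/2}Q_w\|
\]
are $2$-Lipschitz, and $\psi^2+\tilde\psi^2=1-1/n$. Let $\theta:=\mathbb E\psi^2$, so that $\mathbb E\tilde\psi^2\le1-\theta$. Each of $w_{2J-1}$ and $w_{2J}$ is uniform on the sphere in question. Apply (c) to both functions at both vectors. Since $|\psi^2-\theta|=|\tilde\psi^2-\mathbb E\tilde\psi^2|$, we obtain, with $\Delta=O(\sqrt{\Lambda/m})$,
\[
|\psi(w)^2-\theta|\le2\Delta\sqrt{\min(\theta,1-\theta)}+\Delta^2\le\frac{\theta(1-\theta)}{20}+41\Delta^2
\qquad(w=w_{2J-1},w_{2J}).
\]
By \eqref{El}, both $\|A_J-Q_{w_{2J-1}}\|$ and $\|B_J-Q_{w_{2J}}\|$ are $O(1/m)$. This gives \eqref{iso} for $E=E'$, with $O(\Lambda/m)$ in place of $\eta$.

Lemma~\ref{lem:one} with $l=2J$ and $Q=\cM_\rho A_J$ gives $|B_J\bullet\cM_\rho A_J|\le20\Lambda/m$. Applied to an orthonormal basis of $W_\rho$, the same lemma gives \eqref{perp} with $20\Lambda\sqrt{3K_0}/m$ in place of $\eta$. By \eqref{small}, we can fix $c_0$ so that all these error terms, and also $1/m$, are at most $\eta/2$. The total failure probability is at most $(11+18K_0)e^{-\Lambda}\le4me^{-\Lambda}$.

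We now let $\rho$ vary. Fix an orthonormal basis of $L_J$, whose dimension is at most $m^2$. The space $W_\rho$ is the column space of a matrix $\Gamma(\rho)$ of full column rank with polynomial entries of degree at most $m^2$, namely the adjugate of $\cI+\rho\cH_0$ times a basis of $W$. The orthogonal projector onto $W_\rho$ is $\Gamma(\Gamma^\top\Gamma)^{-1}\Gamma^\top$. Since $\dim W\le m/2$, each entry of this projector and of $\cM_\rho$ is a rational function of degree at most $m^3$, with values in $[-1,1]$ for $\rho>0$.

Such a function is either constant or takes each value at most $m^3$ times. Its total variation on $(0,\infty)$ is therefore at most $2m^3$. Hence the pair of matrices traces a curve of length at most $4m^7$ in the entrywise $\ell_1$ norm, which dominates the operator norm. We can thus choose at most $5m^8$ values of $\rho$ that approximate the whole curve within $1/m\le\eta/2$. A union bound over these values proves the lemma, with $\theta$ taken from the approximating value.
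\end{proof}

\subsection{Construction of the feasible sets}
We define deterministic numbers by $\ell_0:=1/(3m\sqrt\kappa)$ and, for $1\le j\le K$,
\[
\omega_j:=\kappa m\,\ell_{j-1},\qquad
\ell_j':=\ell_{j-1}-\frac{3\omega_j\sigma_{2j-1}}{n_{2j-1}},\qquad
\beta_j:=\frac{\ell'_j}{\sigma_{2j}},\qquad
\ell_j:=\Bigl(1+\frac1{n_{2j}}\Bigr)\ell_j' .
\]
Then $\omega_1=\sqrt\kappa/3$ and $\ell_j'/\ell_{j-1}\in[1-6\kappa,\,1-2.9\kappa]$. Using $\kappa^2m=100$, we get
\begin{equation}\label{omega}
1-6\kappa\le\frac{\omega_{j+1}}{\omega_j}\le1-2\kappa\quad(j<K),\qquad
\Omega_j:=\sum_{i=j}^K\omega_i\le\frac{\omega_j}{2\kappa},\qquad
0<\beta_j\le\frac{\kappa\omega_j}{50}.
\end{equation}
Set $X_0:=\ell_0I$ and
\begin{equation}\label{XU}
X_j:=X_{j-1}+3\omega_jA_j-\beta_jB_j,\qquad U_j:=X_{j-1}+\omega_j(A_j-B_j).
\end{equation}
By induction and \eqref{El}, $X_j$ is the sum of $\ell_j\Pi_{2j}$ and a positive combination of $w_{2i-1}w_{2i-1}^\top$ $(i\le j)$. In particular, $X_j\in S^m_+$. The matrices $U_j$ are indefinite, and they will be the centers of the pieces.

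For $1\le j\le J\le K$, define the compact convex sets
\begin{align*}
\cY_j^J&:=\Bigl\{Y\in L_j\ \Big|\ \tfrac12\|Y\|^2+\sum_{i=j+1}^J\bigl[(-A_i\bullet Y-\kappa)_++2(B_i\bullet Y-2\kappa)_+\bigr]\le\tfrac12\Bigr\},\\
\cG_j^J&:=U_j+\frac{\omega_j}{10}\,\cY_j^J,\qquad\qquad C_J:=\conv\bigl(\cG_1^J\cup\dots\cup\cG_J^J\bigr).
\end{align*}
The set $C_J$ depends only on $w_1,\dots,w_{2J}$, and $\cY_J^J$ is the unit ball of $L_J$. Our two instances are
\[
C^-:=C_K,\qquad C^+:=\conv\bigl(C_K\cup\{X_K\}\bigr).
\]

\begin{Prop}\label{prop:gap}
For every choice of $w_1,\dots,w_{2K}$, we have $C^\pm\in\cC_m$ and
\[
\lambda^\ast(C^+)\ge0,\qquad \lambda^\ast(C^-)\le-8m^{-3/4}\exp(-140K/\sqrt m).
\]
\end{Prop}
\begin{proof}
By orthonormality and \eqref{omega},
\[
\|X_j\|^2\le m\ell_0^2+10\omega_1\Omega_1\le6\omega_1^2/\kappa=2/3 .
\]
Every point of $\cG_j^K$ is within $2\omega_1\le1/15$ of $X_{j-1}$. Hence $C^\pm$ lie in the unit ball. Since $X_K\in S^m_+$, we have $\lambda^\ast(C^+)\ge0$.

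For $C^-$, we use the dual matrix $V:=\sum_{i=1}^K\omega_iw_{2i}w_{2i}^\top\in S^m_+$. From \eqref{El} and \eqref{omega}, with $\Omega_{K+1}:=0$,
\begin{gather*}
V\bullet X_{j-1}=\ell_{j-1}\Omega_j\le\frac{\omega_j^2}{200},\qquad
V\bullet A_j=-\frac{\sigma_{2j-1}\Omega_j}{n_{2j-1}}\in[-\omega_j,0],\\
V\bullet B_j=\sigma_{2j}\Bigl(\omega_j-\frac{\Omega_{j+1}}{n_{2j}}\Bigr)\in[0.9\,\omega_j,\ \omega_j].
\end{gather*}
Thus $V\bullet U_j\le-0.8\,\omega_j^2$. The matrix $V$ lies in the span of $I,E_1,\dots,E_{2K}$. Expanding it in this system gives, for $Y\in\cY_j^K$,
\[
V\bullet Y\le\sum_{i=j}^K\omega_i\bigl[(-A_i\bullet Y)_++(B_i\bullet Y)_+\bigr]
\le2\omega_j+3\kappa\Omega_{j+1}+\frac{\omega_j}2\le4\omega_j .
\]
Here the term $i=j$ is bounded by using $\|Y\|\le1$, and the other terms by the constraint defining $\cY_j^K$. It follows that $V\bullet X\le-0.4\,\omega_j^2$ on $\cG_j^K$, and so $V\bullet X\le-0.4\,\omega_K^2$ on $C^-$. Since $\Tr(V)\le\omega_1/(2\kappa)$, every $X\in C^-$ satisfies
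\[
\lambda_{\min}(X)\le\frac{V\bullet X}{\Tr(V)}\le-0.8\,\kappa\omega_1(1-6\kappa)^{2K}.
\]
Finally, $0.8\,\kappa\omega_1\ge8m^{-3/4}$ and $1-6\kappa\ge e^{-7\kappa}$.
\end{proof}

Both sets lie in the hyperplane $I\bullet X=m\ell_0$ and have nonempty interior relative to it. If this hyperplane is written as an equality constraint, they therefore admit descriptions satisfying the Slater condition of \cite{OF20}.

\subsection{Solutions of the truncated subproblems}
In this subsection, we fix $J$ and a query $(\cH,R)$. Let $\hat X$ be its answer on $C_J$, and let $\cP$ be the orthogonal projector onto $L_J$. We put
\[
Z:=R-\cH\hat X,\qquad \zeta:=\cP Z,\qquad A:=A_J,\qquad B:=B_J .
\]
Since the pieces are convex, we can write
\begin{equation}\label{rep}
\hat X=\sum_{j=1}^J\pi_j\Bigl(U_j+\frac{\omega_j}{10}Y_j\Bigr),\qquad
\pi_j\ge0,\quad\sum_{j=1}^J\pi_j=1,\quad Y_j\in\cY_j^J .
\end{equation}
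We first show that, inside $L_J$ and apart from the directions $A$ and $B$, all the pieces together act through a single scalar $\rho$.

\begin{Lem}\label{lem:struct}
Suppose that $\zeta\ne O$, and put $x:=-A\bullet Z$ and $y:=B\bullet Z/2$. Then there are $\rho>0$, $\alpha\in[0,10\rho\|\zeta\|]$ and a nondecreasing $\rho$-Lipschitz function $\nu:\R\to[0,\infty)$, vanishing on $(-\infty,\kappa\|\zeta\|/4]$, such that
\begin{equation}\label{PX}
\cP\hat X=\rho\zeta+\bigl(\alpha+\nu(x)\bigr)A-\bigl(\alpha+2\nu(y)\bigr)B .
\end{equation}
\end{Lem}
\begin{proof}
We consider only the indices $j$ with $\pi_j>0$. By \eqref{kkt}, $Y_j$ maximizes $Z\bullet Y$ over $\cY_j^J$. The constraint defining this set holds strictly at $Y=O$, so a Lagrange multiplier exists. It is positive, because the projection of $Z$ onto $L_j\supseteq L_J$ is nonzero. Denote it by $1/\rho_j$.

For $j=J$, we get $Y_J=\rho_J\zeta$ and $\rho_J=1/\|\zeta\|$. For $j<J$, projecting the stationarity condition onto $L_J$ gives
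\begin{equation}\label{stat}
\rho_j\zeta=\cP Y_j-\xi_jA+2\xi_j'B,
\end{equation}
where $\xi_j$ and $\xi_j'$ are subgradients of $(\cdot)_+$ at the points
\[
-A\bullet Y_j-\kappa=\rho_jx-\xi_j-\kappa,\qquad
B\bullet Y_j-2\kappa=2(\rho_jy-\xi_j'-\kappa),
\]
respectively. These two inclusions have the unique solutions $\xi_j=\chi(\rho_jx)$ and $\xi_j'=\chi(\rho_jy)$, where $\chi(s):=\min\{1,(s-\kappa)_+\}$. Moreover, \eqref{stat} yields $\rho_j\|\zeta\|\le1+\sqrt5\le4$.

Now set
\[
\rho:=\sum_{j\le J}\frac{\pi_j\omega_j}{10}\rho_j,\qquad
\nu(s):=\sum_{j<J}\frac{\pi_j\omega_j}{10}\chi(\rho_js),\qquad
\alpha:=\pi_J\omega_J .
\]
The function $\nu$ has the stated properties, and the term $j=J$ shows that $\rho\ge\alpha/(10\|\zeta\|)$. We have $\cP U_j=O$ for $j<J$ and $\cP U_J=\omega_J(A-B)$. Applying $\cP$ to \eqref{rep} therefore gives \eqref{PX}.
\end{proof}

By \eqref{XU}, $X_J-U_J=\omega_J(2A+B)-\beta_JB$. The next lemma is the core of the proof. It shows that the quadratic objective gains almost nothing in this direction. Let
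\begin{equation}\label{HW}
\cH_0:=\cP\cH|_{L_J},\qquad W:=\cP\bigl(\R R+\cH L_J^\perp\bigr).
\end{equation}
These objects depend only on the query and on $w_1,\dots,w_{2J-2}$, and $\dim W\le2J$.

\begin{Lem}\label{lem:core}
If the event of Lemma~\ref{lem:unif} occurs for \eqref{HW}, then
\[
(2A+B)\bullet Z\le\frac{\kappa}{50}\|\zeta\| .
\]
\end{Lem}
\begin{proof}
Since $A,B\in L_J$, the claim is trivial if $\zeta=O$. Otherwise, apply Lemma~\ref{lem:struct} and put
\[
h:=\rho\|\zeta\|,\qquad d_1:=\alpha+\nu(x),\qquad d_2:=\alpha+2\nu(y),\qquad D:=d_1A-d_2B .
\]
From $0\le\nu(s)\le\rho(s)_+$ we get $d_1,d_2\in[0,11h]$, and so $\|D\|\le16h$. By \eqref{PX},
\[
\zeta=\cP R-\cP\cH(\cI-\cP)\hat X-\cH_0(\rho\zeta+D).
\]
The first two terms on the right lie in $W$. Solving for $\zeta$, we obtain
\[
\rho\zeta=Q-\cM_\rho D\quad\mbox{with}\quad Q\in W_\rho,\quad\|Q\|\le17h .
\]
Take the inner products of this equation with $-A$ and with $B$, and use \eqref{iso} and \eqref{perp}. This gives $\rho x=\theta d_1+e_1$ and $2\rho y=\theta d_2+e_2$, where
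\begin{equation}\label{err}
e:=\max(|e_1|,|e_2|)\le\frac{\theta(1-\theta)}{20}(d_1+d_2)+39\eta h .
\end{equation}
In terms of $\varphi(s):=\rho s-\theta\nu(s)$, these equations read
\begin{equation}\label{two}
\varphi(x)=\theta\alpha+e_1,\qquad 2\varphi(y)=\theta\alpha+e_2 .
\end{equation}
The function $\varphi$ is nondecreasing, equals $\rho s$ for $s\le\kappa\|\zeta\|/4$, and satisfies $(1-\theta)\nu(s)\le|\varphi(s)|$. Hence
\[
\theta(1-\theta)(d_1+d_2)\le2\theta\alpha+|\varphi(x)|+2|\varphi(y)|\le4\theta\alpha+2e .
\]
Substituting this into \eqref{err} yields
\begin{equation}\label{err2}
e\le\tfrac29\theta\alpha+44\eta h .
\end{equation}

Recall that $(2A+B)\bullet Z=2(y-x)$. If $y\le x$, we are done. Suppose that $y>x$. By monotonicity, \eqref{two} and \eqref{err2},
\begin{equation}\label{last}
0\le2\varphi(y)-2\varphi(x)\le3e-\theta\alpha\le132\eta h-\tfrac13\theta\alpha .
\end{equation}
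Thus $\theta\alpha\le396\eta h$ and $e\le132\eta h$, so that
\[
\varphi(y)\le264\eta h<\kappa h/4=\varphi(\kappa\|\zeta\|/4).
\]
Therefore $x<y<\kappa\|\zeta\|/4$, and both points lie in the region where $\varphi(s)=\rho s$. Now \eqref{last} gives $2(y-x)\le132\eta\|\zeta\|\le\kappa\|\zeta\|/50$.
\end{proof}

\subsection{Complexity analysis}
We next show that the truncated set answers the query correctly for both instances.

\begin{Prop}\label{prop:same}
Let $1\le J\le K$, condition on $w_1,\dots,w_{2J-2}$, and fix a query. With probability at least $1-N^{-3}$, its answers on $C_J$, $C^-$ and $C^+$ coincide.
\end{Prop}
\begin{proof}
We keep the notation of the previous subsection. After conditioning also on $w_{2J-1}$ and $w_{2J}$, the matrices $\hat X$ and $\zeta$ are fixed, and we fix a representation \eqref{rep}. By Lemma~\ref{lem:one},
\begin{equation}\label{far}
|E_l\bullet Z|=|E_l\bullet\zeta|\le\eta\|\zeta\|,\qquad |E_l\bullet Y_j|\le\eta\qquad(2J<l\le2K,\ j\le J),
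\end{equation}
except with probability $6K(K+1)e^{-\Lambda}\le m^2e^{-\Lambda}$. Hence \eqref{far} and the event of Lemma~\ref{lem:unif} hold together with probability at least $1-m^{10}e^{-\Lambda}\ge1-N^{-3}$. Assume that they hold.

Since $\eta\le\kappa$, the terms with $i>J$ in the definition of $\cY_j^K$ vanish at $Y_j$. Thus $Y_j\in\cY_j^K$ and $\hat X\in C^-\subseteq C^+$. By \eqref{kkt}, it remains to prove $Z\bullet X\le Z\bullet\hat X$ for $X\in\cG_j^K$ $(j\le K)$ and for $X=X_K$. For $j\le J$, this follows from $\cG_j^K\subseteq\cG_j^J\subseteq C_J$.

For the other cases, we compare $\hat X$ with the best point of the ball $\cG_J^J$. Lemma~\ref{lem:core} and $\beta_J\le\kappa\omega_J/50$ give
\begin{equation}\label{margin}
Z\bullet\hat X\ge Z\bullet U_J+\frac{\omega_J}{10}\|\zeta\|
\ge Z\bullet X_J+\Bigl(\frac{\omega_J}{10}-\frac{\kappa\omega_J}{25}\Bigr)\|\zeta\| .
\end{equation}
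Let $j>J$ and $X\in\cG_j^K$. The set $\cY_j^K$ lies in the unit ball of $L_J$. Hence \eqref{XU} and \eqref{far} yield
\begin{equation}\label{later}
Z\bullet X\le Z\bullet X_J+\Bigl(4\eta\sum_{i=J+1}^j\omega_i+\frac{\omega_j}{10}\Bigr)\|\zeta\| .
\end{equation}
On the other hand, \eqref{omega} implies
\[
\omega_J-\omega_j\ge2\kappa\sum_{i=J}^{j-1}\omega_i\ge\kappa\omega_J+\kappa\sum_{i=J+1}^j\omega_i .
\]
Since $4\eta\le\kappa/10$, the right-hand side of \eqref{later} does not exceed that of \eqref{margin}. Finally,
\[
Z\bullet X_K\le Z\bullet X_J+4\eta\,\Omega_{J+1}\|\zeta\|\le Z\bullet X_J+2\cdot10^{-4}\omega_J\|\zeta\|,
\]
which is also at most the right-hand side of \eqref{margin}.
\end{proof}

We are now ready to prove the main result.

\begin{Thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $N\ge m\ge4$ and $0<\eps\le1/m$. Every randomized algorithm of width $N$ and accuracy $\eps$ on $\cC_m$, in the sense of Section~\ref{sec:2}, has depth
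\[
K>c\,\min\left\{\sqrt m\,\log\frac1\eps,\ \frac m{\log^2N}\right\}.
\]
\end{Thm}
\begin{proof}
Let $c:=\min(c_0,10^{-6})$ and suppose that the inequality fails. Depth zero is impossible, because $\cC_m$ contains singletons with $\lambda^\ast=0$ and with $\lambda^\ast=-1$. Hence $1\le K\le cm/\log^2N$, and Assumption~A holds. Moreover, $K\le\sqrt m\log(1/\eps)/560$, so Proposition~\ref{prop:gap} gives
\begin{equation}\label{sep}
\lambda^\ast(C^+)-\lambda^\ast(C^-)\ge8m^{-3/4}\eps^{1/4}\ge8\eps .
\end{equation}

Draw $w_1,\dots,w_{2K}$ independently of the seed. Consider an auxiliary run in which the queries of round $J$ are answered on $C_J$. In this run, the queries of round $J$ depend only on the seed and on $w_1,\dots,w_{2J-2}$. Proposition~\ref{prop:same} therefore applies to each of them. There are at most $KN\le N^2$ queries in total. With probability at least $1-1/N$, every answer in the auxiliary run is thus also the answer on $C^-$ and on $C^+$.

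On this event, induction on the rounds shows that the actual runs on $C^-$ and $C^+$, with the same seed, both coincide with the auxiliary run. They give the same output, and by \eqref{sep} they cannot both succeed. But each succeeds with probability at least $2/3$, so both succeed with probability at least $1/3>1/N$. This is a contradiction.
\end{proof}

The quadratic form of the objective enters only through $Z+\cH\hat X\in\R R$, and Lemma~\ref{lem:unif} leaves room for $K_0$ more dimensions in $W$. The theorem therefore remains valid for a larger class of queries. The objective may be any differentiable strictly convex function on $S^m$ whose negative gradient at each $X$ is a positive multiple of $R_X-\cH X$, where the matrices $R_X$ span a space of dimension at most $K_0$. One only has to put this space in place of $\R R$ in \eqref{HW}. When $K_0\ge2$, this covers cubic regularization in the norm of $\cH$.

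\section{An interior point SQP-type method attaining the bound}\label{sec:4}
The upper bound is in essence that of \cite{TKC}. We include a short proof, modeled on the primal analysis of Roos and Vial \cite{RV}, to cover the initialization in our model. For $\delta>0$, put $f(X,t):=t+\delta\|X\|^2/2$.

\begin{center}\underline{Algorithm~1}\end{center}
\begin{description}
\item[Step~0 (Initialization):] Choose $\delta>0$ and $\bar\mu\in(0,4/m]$. Let $X^0$ minimize $\delta\|X\|^2/2-\Tr(X)/m$ over $C$. Set $t_0:=4$, $\mu_0:=4/m$ and $r:=0$.
\item[Step~1 (Barrier parameter):] If $\mu_r=\bar\mu$, output $(X^r,t_r)$. Otherwise, set $\mu_{r+1}:=\max\{\bar\mu,\,(1-1/(8\sqrt m))\mu_r\}$.
\item[Step~2 (SIQP):] Put $F_r:=X^r+t_rI$ and $\Delta(X,t):=F_r^{-1/2}(X+tI-F_r)F_r^{-1/2}$. Let $(X^{r+1},t_{r+1})$ minimize
\[
f(X,t)-\mu_{r+1}\Tr\,\Delta(X,t)+\frac{\mu_{r+1}}2\|\Delta(X,t)\|^2
\]
over $C\times\R$. Increase $r$ by one and go to Step~1.
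\end{description}
The objective in Step~2 is a strictly convex quadratic function of $(X,t)$. Hence the algorithm makes at most $1+\lceil8\sqrt m\log(4/(m\bar\mu))\rceil$ queries.

\begin{Prop}\label{prop:upper}
Let $C\in\cC_m$. The output of Algorithm~1 satisfies $X^r\in C$ and $X^r+t_rI\in S^m_{++}$. Moreover:
\begin{enumerate}
\item If $\delta=\eps\le1$ and $\bar\mu=\eps/(4m)$, its objective value in \eqref{sisdp} is within $\eps$ of the optimum.
\item If $\delta=\bar\mu=\mu\le4/m$, its objective value in \eqref{siplog} is within $\mu$ of the optimum.
\end{enumerate}
\end{Prop}
\begin{proof}
We show by induction that $F_r=X^r+t_rI\in S^m_{++}$ and that there is $V_r\in S^m$ such that
\begin{gather}
(X^r,t_r)\mbox{ minimizes }f(X,t)-V_r\bullet(X+tI)\mbox{ over }C\times\R,\label{inv1}\\
\|F_r^{1/2}V_rF_r^{1/2}/\mu_r-I\|\le1/4 .\label{inv2}
\end{gather}
For $r=0$, take $V_0:=I/m$. The matrix inside the norm in \eqref{inv2} is then $X^0/4$.

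For the inductive step, let $\Delta:=\Delta(X^{r+1},t_{r+1})$ and $V_{r+1}:=\mu_{r+1}F_r^{-1/2}(I-\Delta)F_r^{-1/2}$. The optimality condition of Step~2 is \eqref{inv1} for $r+1$. Adding the minimality inequalities for $r$ and $r+1$ gives $(V_{r+1}-V_r)\bullet(F_{r+1}-F_r)\ge0$, that is,
\[
\bigl(I-\Delta-F_r^{1/2}V_rF_r^{1/2}/\mu_{r+1}\bigr)\bullet\Delta\ge0 .
\]
Consequently,
\[
\|\Delta\|\le\|I-F_r^{1/2}V_rF_r^{1/2}/\mu_{r+1}\|\le\frac87\Bigl(\frac14+\frac18\Bigr)<\frac12 .
\]
Thus $F_{r+1}=F_r^{1/2}(I+\Delta)F_r^{1/2}\in S^m_{++}$. The matrix $F_{r+1}V_{r+1}/\mu_{r+1}$ is similar to $I-\Delta^2$, which proves \eqref{inv2} for $r+1$. Note that \eqref{inv2} implies $V_r\in S^m_{++}$ and $V_r\bullet F_r\le\frac54m\mu_r$.

1. Comparing with an optimum of \eqref{sisdp} in \eqref{inv1} gives $t_r\le-\lambda^\ast(C)+\eps/2+\frac54m\bar\mu\le-\lambda^\ast(C)+\eps$.

2. Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $F_rV_r/\mu$ at termination. The function $V_r\bullet F-\mu\log\det F$ is minimized at $F=\mu V_r^{-1}$. Together with \eqref{inv1}, this shows that every feasible point of \eqref{siplog} satisfies
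\[
f(X,t)-\mu\log\det(X+tI)\ge f(X^r,t_r)-\mu\log\det F_r-\mu\sum_{i=1}^m(\lambda_i-1-\log\lambda_i).
\]
By \eqref{inv2}, the sum is at most $\sum_i(\lambda_i-1)^2\le1/16$. Since $0\le f(X,t)-t\le\mu/2$ for $X\in C$, the claim follows.
\end{proof}

Combining the two bounds gives the complexity of both problems.

\begin{Thm}\label{thm:tight}
Let $N\ge m\ge4$, and consider randomized algorithms of width $N$ that succeed with probability at least $2/3$ for every $C\in\cC_m$.
\begin{enumerate}
\item If $0<\eps\le1/m$ and $\log(1/\eps)\log^2N\le\sqrt m$, the least depth needed to find a feasible $\eps$-optimal point of the SISDP \eqref{sisdp} is $\Theta(\sqrt m\log(1/\eps))$.
\item If $0<\mu\le1/(4m^2)$ and $\log(1/\mu)\log^2N\le\sqrt m$, the least depth needed to find a feasible $\mu$-optimal point of the SIPLOG \eqref{siplog} is $\Theta(\sqrt m\log(1/\mu))$.
\end{enumerate}
In both cases, this order is attained by a deterministic algorithm of width one.
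\end{Thm}
\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper}, and the first lower bound from Theorem~\ref{thm:lower}.

For the second lower bound, let $(X,t)$ be feasible and $\mu$-optimal for \eqref{siplog}, and let $(X^\ast,-\lambda^\ast)$ be optimal for \eqref{sisdp}. Passing from $(X,t)$ to the midpoint of these two points keeps the matrix $X+tI$ above half of its old value in the semi-definite order. It therefore lowers the objective of \eqref{siplog} by at least $(t+\lambda^\ast)/2-m\mu\log2$. This quantity is at most $\mu$, whence $0\le t+\lambda^\ast\le4m\mu$. So $-t$ estimates $\lambda^\ast$ within $\eps:=4m\mu\le1/m$. Since $1/\mu=4m/\eps\le\eps^{-3}$, Theorem~\ref{thm:lower} gives the claim.
\end{proof}

\section{Conclusion}\label{sec:5}
We have determined, up to an absolute constant, the number of rounds of quadratic subproblems needed for the SISDP \eqref{sisdp} and the SIPLOG \eqref{siplog} in the ranges of Theorem~\ref{thm:tight}. In those ranges, no choice of Hessians, randomization or parallel queries improves the order of the short-step interior point bound. A faster method must use the semi-infinite constraints in some other way, or solve substantially richer subproblems.

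The result concerns black-box access to $C$, and it gives no lower bound for semi-definite programs with explicit data. Our argument also leaves two questions open. It stops at order $m/\log^2N$ rounds, so it does not settle higher accuracies. It also relies on random rotations, so it does not cover a diagonal matrix constraint.

\end{document}
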